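# Mathematical Analysis of Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift with the flat kernel is known to stop after finitely many iterations. We determine how many it can need. For $n$ unweighted points in $\mathbb R^d$, with $d\ge3$ and $n\ge 12d$, the worst case lies between $(n/12d)^{d-2}$ and $2(en/d)^d$. In unrestricted dimension it is $2^{\Theta(n)}$. Deciding whether two data points end in the same cluster is PSPACE-complete. After a small Gaussian perturbation of the data, the expected number of iterations is polynomial, uniformly in the dimension. For the Gaussian kernel, and for retrieval in modern Hopfield networks, locating the limit of a query point to constant accuracy is PSPACE-hard.

## 1. Introduction

Mean shift [13, 7, 8] is a standard method for clustering, image segmentation and tracking. It repeatedly replaces a point by the average of the nearby data, and it groups the points that reach the same limit. Its convergence has been studied for decades. To our knowledge, it has remained open whether it stops in polynomial time, and whether its clusters can be computed efficiently by any other method.

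Comaniciu and Meer [8] and Huang et al. [16] showed that the flat-kernel iteration terminates. Fashing and Tomasi [11] interpreted mean shift as bound optimization, and Carreira-Perpiñán [6] identified the Gaussian version with an EM algorithm. Arias-Castro et al. [2] proved statistical consistency. Yamasaki and Tanaka [24] obtained convergence and asymptotic rates for a wide class of kernels. None of these results gives a polynomial bound on the running time. The *blurring* variant, in which the data move too, does stop in polynomial time in every dimension [5]. Lee et al. [17] and Luo et al. [18] studied the different problem of finding the highest mode, and Majumdar [19] considered exemplar selection.

The corresponding questions for $k$-means have been answered. That method can take exponentially many steps [4, 23], its outcome is PSPACE-complete [22], and its smoothed complexity is polynomial [3]. Those lower bounds use many interacting centers. Mean shift has one moving point and one window of fixed radius.

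We answer all three questions for the flat kernel (Theorems 3.2, 3.3 and 4.1), and we prove hardness for the Gaussian kernel (Theorem 5.1). The ascent property of mean shift has a parallel in the analysis of gradient attacks by Dou, Osher and Wang [9]. They control a gradient step by freezing the activation pattern of a ReLU network and applying Jensen's inequality to the softmax layer. The density behind the flat kernel is a sum of ReLUs, and the Gaussian step is a softmax layer, so similar arguments show ascent. Keeping the exact gain of a flat-kernel step leads to the smoothed bound. For the lower bounds we make mean shift carry out gradient iterations on ReLU and softmax networks.

Several other ideas have precedents. Exponential transients and clocked computation in symmetric threshold networks go back to Goles and Olivos [15] and Orponen [20]. Our networks must also have a Gram matrix as their coupling, and their whole trajectory must lie near a sphere. The smoothed analysis follows the potential-gain strategy of [3]. The hard curve in Section 5 is in the spirit of [14, 12]. Adjusting distances by an extra coordinate also appears in [17].

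Section 2 reviews the two schemes. Sections 3 and 4 treat the flat kernel in the worst case and under perturbation, and Section 5 treats the Gaussian kernel. A small example and concluding remarks follow.

## 2. Mean Shift Schemes

Fix data $z_1,\dots,z_n\in\mathbb R^d$ and a bandwidth $h>0$. The *window* of $x$ is $S(x)=\{i:\|x-z_i\|<h\}$. Write $\mu(S)$ for the mean of the points indexed by $S$. Starting from a point with a nonempty window, the **flat-kernel** scheme is
$$x^{(t+1)}=\mu(S(x^{(t)})).\tag{2.1}$$
Its number of iterations $T$ is the least $t$ with $x^{(t+1)}=x^{(t)}$. It ascends the Epanechnikov density
$$F(x)=\sum_i\mathrm{ReLU}(h^2-\|x-z_i\|^2).$$

**Lemma 2.1.** *Let $S=S(x)$, $x'=\mu(S)$ and $S'=S(x')$. Then*
$$F(x')-F(x)=|S|\,\|x'-x\|^2+\sum_{i\in S\triangle S'}\big|h^2-\|x'-z_i\|^2\big|.\tag{2.2}$$

*Proof.* Freeze the pattern by setting $F_S(y)=\sum_{i\in S}(h^2-\|y-z_i\|^2)$. Then $F(x)=F_S(x)=F_S(x')-|S|\|x'-x\|^2$. The last sum in (2.2) equals $F(x')-F_S(x')$. ∎

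Thus the windows stay nonempty, and the first $T$ of them are distinct. Decreasing $h$ slightly keeps these windows and makes all their defining inequalities strict. It is classical that $n$ spheres in $\mathbb R^d$ determine at most $2\sum_{j\le d}\binom{n-1}{j}$ strict inside/outside patterns. Hence
$$T\le 2^n,\qquad\text{and}\qquad T\le2(en/d)^d\quad\text{if }n\ge d.\tag{2.3}$$

The **Gaussian** scheme, with unit bandwidth, is
$$x^{(t+1)}=\nabla K(x^{(t)}),\qquad K(x)=\ln\sum_i p_ie^{\langle z_i,x\rangle},\tag{2.4}$$
where $p_i=e^{-\|z_i\|^2/2}$. The new point is a softmax average of the data. Jensen's inequality shows that each step increases $\ln\sum_ie^{-\|x-z_i\|^2/2}$ by at least $\frac12\|x^{(t+1)}-x^{(t)}\|^2$. With $p_i=1$, (2.4) is the retrieval rule of a modern Hopfield network [21].

In complexity statements, all inputs are rational numbers written in binary.

## 3. Worst-Case Analysis of the Flat Kernel

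### 3.1. Case 1. A ReLU network with a spherical run

Let $m\ge2$, $u_1,\dots,u_m\in\mathbb Z^D$ and $\theta_1,\dots,\theta_m\in\mathbb Z+\frac12$. Iterate the gradient map of the network $\sum_i\mathrm{ReLU}(\langle u_i,y\rangle-\theta_i)$. In terms of activation patterns $s\in\{0,1\}^m$, the run is
$$y(s)=\sum_is_iu_i,\qquad s^{(0)}=0,\qquad s_i^{(t+1)}=\mathbf 1\big[\langle u_i,y(s^{(t)})\rangle>\theta_i\big].\tag{3.1}$$
We call $\langle u_i,y\rangle$ the *field* of unit $i$. It always differs from $\theta_i$ by at least $1/2$. We call the run *spherical* if there are integers $c_i$ such that
$$\|y(s^{(t)})\|^2=\sum_ic_is_i^{(t)}\quad\text{for all }t.\tag{3.2}$$

**Theorem 3.1.** *Given $(u_i,\theta_i,c_i)$ for a spherical run, one can construct in polynomial time a bandwidth and $4m+4$ rational points in $\mathbb R^{D+2}$, including the origin, with the following property. If (2.1) starts at the origin, then the first $D$ coordinates of $x^{(t)}$ equal $y(s^{(t)})$ for every $t$.*

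*Proof.* Call the first $D+1$ coordinates *horizontal* and the last one the *height*. Put $N=2m+4$. For a large integer $R$ and $\omega\in\{-1,1\}$, define the horizontal vectors
$$\tilde u_i=\Big(u_i,-\frac{c_i}{2R}\Big),\quad o=(0,-R),\quad \tilde y(s)=\sum_is_i\tilde u_i,\quad p_{i,\omega}=o+\omega\frac N4\tilde u_i.$$
For a visited pattern $s$, with $y=y(s)$, (3.2) gives $\tilde y(s)-o=(y,\,R-\|y\|^2/2R)$. The squared norm of this vector is $R^2+\|y\|^4/4R^2$. Expanding the square gives
$$\|\tilde y(s)-p_{i,\omega}\|^2=\kappa_{i,\omega}-\omega\frac N2\big(\langle u_i,y\rangle-\theta_i\big)+\frac{\|y\|^4-\omega Nc_i\|y\|^2/2}{4R^2},\tag{3.3}$$
where
$$\kappa_{i,\omega}=R^2+\frac{N^2}{16}\|\tilde u_i\|^2-\omega\frac N2\Big(\theta_i-\frac{c_i}2\Big).$$
Since $\|y\|\le\sum_i\|u_i\|$, we can choose $R$ so that the last term of (3.3) is at most $1/2$ in absolute value.

The data are:

- the $4m$ points $(p_{i,\omega},\pm\zeta_{i,\omega})$, where $\zeta_{i,\omega}>0$ is rational and $|\zeta_{i,\omega}^2+\kappa_{i,\omega}-h^2|\le1/2$;
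- four *anchors* $(0,0)$, $(a,0)$ and $(0,\pm2h/3)$, where $a=-2m\,o+\frac N2\sum_i\tilde u_i$.

Put $\epsilon=1/(100N)$. Take the integer $h$ so large that all horizontal parts have norm at most $\epsilon h$ and $|\kappa_{i,\omega}|+1\le\epsilon h^2$. Then $|\zeta_{i,\omega}-h|\le\epsilon h$. All these numbers have polynomially many bits.

Suppose $x^{(t)}=(\tilde y(s^{(t)}),0)$, as is true for $t=0$. The window contains all four anchors. The second term of (3.3) has absolute value at least $N/4>1$, while the two errors total at most $1$. So the window contains the two points $(p_{i,\omega},\pm\zeta_{i,\omega})$ exactly when $\omega=2s_i^{(t+1)}-1$. It therefore has $N$ points. Their heights cancel, and their horizontal parts sum to
$$a+2m\,o+\frac N2\sum_i(2s_i^{(t+1)}-1)\tilde u_i=N\tilde y(s^{(t+1)}).$$
The claim follows by induction. ∎

### 3.2. Case 2. A counter

**Theorem 3.2.** *For all integers $q,L\ge1$, there are $12qL+4$ points in $\mathbb R^{L+2}$, of polynomial bit length, on which (2.1), started at a data point, takes exactly $3((q+1)^L-1)$ iterations. Consequently, for $d\ge3$ and $n\ge12d$, the worst-case number of iterations satisfies*
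$$\Big(\frac n{12d}\Big)^{d-2}\le T(n,d)\le2\Big(\frac{en}d\Big)^d,$$
*and $\max_dT(n,d)=2^{\Theta(n)}$.*

*Proof.* Put
$$Q=3q,\quad\rho=Q+1,\quad\delta_j=(4\rho)^j,\quad\alpha_j=\delta_j^2,\quad A_j=\sum_{1\le i<j}\alpha_i\le\frac{\alpha_j}{15\rho^2}.$$
All congruences below are modulo $3$. Let $\chi_a=-1,2,-1$ for $a\equiv1,2,0$, respectively. The partial sum $\pi(t)=\sum_{a=1}^t\chi_a$ equals $0,-1,1$ for $t\equiv0,1,2$.

The network has units $(j,a)$ with $1\le j\le L$ and $1\le a\le Q$. We call $j$ the *level*. In $\mathbb R^L$, set
$$u_{j,a}=\delta_je_j-\rho\chi_a\sum_{i<j}\delta_ie_i,\qquad\theta_{j,a}=\alpha_j(a-1)-\rho Q\chi_aA_j-\gamma_{j,a},$$
where $\gamma_{j,a}=1/2$ if $a\equiv1$, and $\gamma_{j,a}=(\alpha_j+1)/2$ otherwise.

Write $(t_1,\dots,t_L)\in\{0,\dots,Q\}^L$ for the pattern in which $(j,a)$ is on exactly when $a\le t_j$. Level $j$ is *full* if $t_j=Q$. The pattern is *legal* if $t_j\not\equiv0$ implies that all lower levels are full. The initial pattern is legal.

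**Claim.** In a legal pattern, let $k$ be the lowest level that is not full. One step increases $t_k$ by one. If the new $t_k$ is divisible by $3$, the same step resets all lower levels to zero. Nothing else changes. The pattern with all levels full is fixed.

To prove this, write the $j$th coordinate of $y$ as $\delta_jw_j$, so that $w_j=t_j-\rho\sum_{i>j}\pi(t_i)$. Legality gives $t_j\equiv0$ for $j\ne k$. Therefore
$$w_j=Q-\rho\pi(t_k)\quad(j<k),\qquad w_j=t_j\quad(j\ge k).\tag{3.4}$$
Define the integer $B_j=\rho\sum_{i<j}\alpha_i(Q-w_i)$. Then $|B_j|\le\rho^2A_j\le\alpha_j/15$, and
$$\langle u_{j,a},y\rangle-\theta_{j,a}=\alpha_j(w_j-a+1)+\chi_aB_j+\gamma_{j,a}.$$
Thus, at the next step:

- every unit with $a\le w_j$ is on;
- every unit with $a\ge w_j+2$ is off;
- the unit $a=w_j+1$, if it exists, is on unless $w_j\equiv0$ and $B_j>0$.

For $j<k$, we have $w_j=-1$ if $t_k\equiv2$, and $w_j\ge Q$ otherwise. So level $j$ is reset in the first case and stays full in the second. Level $k$ advances, because $t_k\equiv0$ implies $B_k=0$. For $j>k$, we have $w_j\equiv0$ and $B_j\ge\rho(\alpha_k-\rho A_k)>0$, so level $j$ does not move. If all levels are full, then every $w_j=Q$ and nothing moves. This proves the claim, and the new pattern is again legal.

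By (3.4), every legal pattern satisfies $\|y\|^2=\sum_j\phi_j(t_j)$, where
$$\phi_j(t)=\alpha_jt^2+A_j\big(\rho^2\pi(t)^2-2\rho Q\pi(t)\big).$$
Hence the run is spherical, with $c_{j,a}=\phi_j(a)-\phi_j(a-1)$.

Let $T_k$ be the time needed to fill levels $1,\dots,k$ from zero. By the claim, $T_0=0$ and $T_k=(q+1)T_{k-1}+3q$. So $T_L=3((q+1)^L-1)$. Each of these steps changes the coordinate of $y$ at the advancing level. Theorem 3.1 now gives the first assertion.

For the lower bound on $T(n,d)$, take $L=d-2$ and $q=\lfloor(n-4)/12L\rfloor\ge1$, and pad the data with distant points. Then $q+1\ge n/12d$ and $T_L\ge(q+1)^L$. Taking $q=1$ instead gives $2^{\Omega(n)}$ iterations. The upper bounds are (2.3). ∎

### 3.3. Case 3. A counter that drives a program

A long run does not by itself rule out a shortcut to its endpoint. The next theorem does, unless P = PSPACE.

**Theorem 3.3.** *Deciding whether two given data points have the same limit under (2.1) is PSPACE-complete. It remains hard under the promise that the limits are either equal or more than $h/2$ apart.*

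*Proof.* Every iterate is the mean of a subset of the data, so both runs can be followed in polynomial space. We prove hardness in three steps.

*Step 1: a program.* Consider a memory $M\in\{0,1\}^\ell$, initially zero. Instruction $r$ has a vector $\omega_r\in\{-1,0,1\}^\ell$ with at most three nonzero entries, and a target $i_r$ in its support. It *matches* if $M_i=1$ wherever $\omega_{r,i}=1$ and $M_i=0$ wherever $\omega_{r,i}=-1$. In that case it flips $M_{i_r}$. If $n_r$ counts the positive entries of $\omega_r$, then $\langle\omega_r,M\rangle\le n_r$, with equality exactly at a match.

For $c\notin\{a,b\}$, two instructions perform $M_c\leftarrow\mathrm{NAND}(M_a,M_b)$. First flip $M_c$ if it is $0$. Then flip it if $M_a=M_b=M_c=1$.

Take a polynomial-space machine and an input, and encode configurations so that the initial one is zero. A polynomial-length list of $q$ instructions then performs one step of the machine, and sets a *flag* bit if the machine has accepted. When this list is repeated at least $2^\ell$ times, the flag turns on exactly if the machine accepts.

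*Step 2: a spherical run.* Take the counter with this $q$ and $L=\ell+1$. Multiply its vectors by $1001$ and its thresholds by $1001^2$. Level $1$ passes through $0,1,\dots,3q$ in consecutive steps, and does so $(q+1)^\ell$ times. Define the *pulse*
$$P_r=s_{1,3r-2}-s_{1,3r-1}=\mathbf 1[t_1=3r-2].$$

Introduce new orthonormal directions $b_i,f_r,g_r$. Add $200f_r$ to $u_{1,3r-2}$ and subtract it from $u_{1,3r-1}$. Add the following units.

| Unit | Vector | Threshold |
|---|---|---|
| bit $M_i$ | $b_i$ | $1/2$ |
| reader $Y_r$ | $f_r+10g_r+\sum_i\omega_{r,i}b_i$ | $200+n_r-1/2$ |
| writer $W_r$ | $g_r-\omega_{r,i_r}b_{i_r}$ | $11/2$ |

The new coordinates of $y$ are
$$y_{f_r}=Y_r+200P_r,\qquad y_{g_r}=W_r+10Y_r,\qquad y_b=M+\sum_r\big(Y_r\omega_r-W_r\omega_{r,i_r}b_{i_r}\big).$$
The fields of the counter change by at most $200\cdot201<1001^2/2$, so the counter runs as before.

We verify the following schedule by induction. At each time at most one pulse, reader or writer is on, so every coordinate of $y_b$ lies in $[-1,2]$.

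1. While $P_r=1$, we have $y_b=M$, and the memory is preserved. The field of $Y_r$ is $200+\langle\om_r,M\rangle$, so $Y_r$ turns on exactly at a match. At all other times its field is at most $1+110+6$, which is below its threshold.
2. While $Y_r=1$, we have $y_b=M+\omega_r$. Because the instruction matches, the memory is preserved. The field of $W_r$ is at least $8$, so $W_r$ turns on. At all other times its field is at most $3$.
3. While $W_r=1$, the vector $y_b$ is $M$ with bit $i_r$ flipped. This becomes the new memory, in time for the next pulse.

When none of them is on, $y_b=M$ and the memory is preserved. So the network executes the program. Along the run, the new coordinates contribute
$$\sum_iM_i+\sum_r\Big(200^2P_r+(101+2n_r+\|\omega_r\|^2)Y_r+(1-\omega_{r,i_r})W_r\Big)$$
to $\|y\|^2$. This is linear in the pattern, so the run is spherical.

*Step 3: separating the limits.* Apply the construction of Theorem 3.1. Let $i_0$ be the flag unit, and delete the single point $(p_{i_0,1},-\zeta_{i_0,1})$. If the flag never turns on, the run from the origin is unchanged and its limit has height zero.

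Otherwise, the first iterate with the flag on has height $\zeta_{i_0,1}/(N-1)\in[h/N,h/4]$. All horizontal distances are at most $2\epsilon h$. So its window consists of the $2m$ upper points $(p_{i,\omega},\zeta_{i,\omega})$ and the four anchors. The next height is within $\epsilon h$ of $(1-4/N)h$, and hence lies in
$$I=[0.4h,\ (1-1/N)h].$$

Every point in the convex hull of the data with height in $I$ has the same window. It consists of the upper points and all anchors except $(0,-2h/3)$. The mean $x^\star$ of this window has height within $\epsilon h$ of $\big(1-\frac7{3(N-1)}\big)h$. This height lies in $I$ and exceeds $h/2$, so $x^\star$ is a fixed point.

The anchor $(0,2h/3)$ moves to $x^\star$ in one step. The origin reaches $x^\star$ exactly when the machine accepts. ∎

**Remark 3.4.** By (2.2), at most $n/\tau^2$ steps have length at least $\tau h$. Most steps of an exponential run are therefore tiny, and a tolerance test stops it early. Theorem 3.3 shows that no polynomial-time stopping rule guarantees an output within $h/4$ of the limit, unless P = PSPACE.

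## 4. Smoothed Analysis of the Flat Kernel

The instances above place many points very close to the boundary of one window. We now show that perturbation removes every source of superpolynomial behavior.

**Theorem 4.1.** *Let $z_i\sim\mathcal N(\bar z_i,\sigma^2I_d)$ be independent, with arbitrary centers $\bar z_i$. Let $T_{\max}$ be the largest number of iterations of (2.1) over all starting points. For an absolute constant $C$,*
$$\mathbb E\,T_{\max}\le Cn^9\max\{1,h/\sigma\}^8.$$

*Proof.* Rescale so that $h=1$. By absorbing part of the noise into the centers, assume $\sigma\le1$. By (2.3), assume $d\ge2$.

Let $\mathcal E_\gamma$ be the event that some $x\in\mathbb R^d$ and some nonzero $\omega\in\{-1,0,1\}^n$ satisfy
$$\sum_{i:\,\omega_i\ne0}\big|1-\|z_i-x\|^2\big|\le\gamma^2,\qquad\Big\|\sum_i\omega_i(z_i-x)\Big\|\le\gamma.\tag{4.1}$$

**Lemma 4.2.** *With $A=216n^3/\sigma^4$, we have $\Pr(\mathcal E_\gamma)\le5A^2\gamma^2$.*

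*Proof.* We may assume $A\gamma\le1/2$. We use two facts.

(a) If $z$ is Gaussian with covariance $s^2I_d$ and $c$ is fixed, then $\|z-c\|^2$ has density at most $1/(2s^2)$. To see this, condition on all but two coordinates, and multiply the area of an annulus by the largest planar density.

(b) If (4.1) holds and $\|\hat x-x\|\le\gamma$, then $|1-\|z_i-\hat x\|^2|\le4\gamma$ on the support of $\omega$.

Let $k$ be the size of that support, and put $b=\sum_i\omega_i$. For $k=1$, the two inequalities in (4.1) are incompatible. Four cases cover the rest.

*Case 1: $k\ge2d+1$.* Fix $2d+1$ indices of the support and condition on the first point. The point $x$ lies within distance $2$ of it, and that ball has a $\gamma$-net of size at most $(5/\gamma)^d$. Apply (a) and (b) to the other $2d$ points. The total probability is at most
$$n^{2d+1}(5/\gamma)^d(4\gamma/\sigma^2)^{2d}\le(A\gamma)^d.$$

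*Case 2: $k\le2d$ and $b=0$.* Here $\|\sum_i\omega_iz_i\|\le\gamma$. For fixed $\omega$ this has probability at most $(\gamma/\sigma)^d$. There are at most $(3n)^{2d}$ choices of $\omega$, so the total is at most $(A\gamma)^d$.

When $b\ne0$, put $\hat x=b^{-1}\sum_i\omega_iz_i$. Then $\|\hat x-x\|\le\gamma/|b|$.

*Case 3: $k\ge4$ and $b\ne0$.* Form $j=\lfloor k/2\rfloor$ disjoint pairs in the support. Condition on the signed sum of each pair and on the unpaired point, if there is one. This fixes $\hat x$. The first points of the pairs remain independent Gaussians with covariance $\sigma^2I_d/2$. By (a) and (b), the probability for fixed $\omega$ is at most $(8\gamma/\sigma^2)^j$. The total is at most
$$\sum_{j\ge2}(3n)^{2j+1}(8\gamma/\sigma^2)^j\le\sum_{j\ge2}(A\gamma)^j\le2(A\gamma)^2.$$

*Case 4: $k\in\{2,3\}$ and $b\ne0$.* We have the identity
$$\sum_i\omega_i\|z_i-x\|^2=\sum_i\omega_i\|z_i-\hat x\|^2+b\|x-\hat x\|^2.$$
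With (4.1), it gives $|\sum_i\omega_i(\|z_i-\hat x\|^2-1)|\le2\gamma^2$. Two indices $i,i'$ of the support have the same sign. Condition on $z_i+z_{i'}$ and on the remaining points. The last sum is then a constant plus or minus $\|(z_i-z_{i'})/\sqrt2\|^2$. By (a), the total probability is at most $(3n)^3\cdot2\gamma^2/\sigma^2\le(A\gamma)^2$.

Adding the four bounds proves the lemma. ∎

Now consider any run, and write $S_t=S(x^{(t)})$. For $1\le t<T$, the vector $\omega=\mathbf 1_{S_t}-\mathbf 1_{S_{t-1}}$ is nonzero. Since $x^{(t)}=\mu(S_{t-1})$,
$$\sum_i\omega_i(z_i-x^{(t)})=|S_t|\,(x^{(t+1)}-x^{(t)}).$$
Outside $\mathcal E_\gamma$, one of the inequalities (4.1) fails at $x^{(t)}$. Therefore
$$\sum_{i\in S_{t-1}\triangle S_t}\big|1-\|z_i-x^{(t)}\|^2\big|+|S_t|\,\|x^{(t+1)}-x^{(t)}\|^2>\frac{\gamma^2}n.$$
By (2.2), the sum of the left sides over $t$ is at most $\max F\le n$. Hence $T_{\max}-1\le n^2/\gamma^2$ outside $\mathcal E_\gamma$.

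The lemma now gives $\Pr(T_{\max}-1>u)\le5A^2n^2/u$. Integrating up to the deterministic bound $2^n$ yields $\mathbb E\,T_{\max}\le2+5A^2n^3$. ∎

## 5. Analysis of the Gaussian Kernel

The Gaussian iteration generally does not terminate, so we ask where it goes.

**Theorem 5.1.** *Given data, a query point $x^{(0)}$ and a coordinate $v$, it is PSPACE-hard under polynomial-time Turing reductions to distinguish between the following outcomes of Gaussian mean shift:*

- *$v^{(t)}\le1/16$ for all $t$;*
- *$v^{(t)}\ge1/2$ for all sufficiently large $t$.*

*The same holds for modern Hopfield retrieval.*

We use the following result of Eppstein [10]. Given a reversible circuit $\mathcal C$, a string $M$ and an integer $J$ in binary, computing the iterate $\mathcal C^J(M)$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$. Computing one designated bit of it, which we call the *answer*, is therefore PSPACE-hard under Turing reductions. We may take each gate to be $M_c\leftarrow M_c\oplus g(M)$, where $g$ is a product of at most two other bits.

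In this section, a *moderate* number is a positive rational computable in polynomial time from $(\mathcal C,M,J)$. It lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

### 5.1. Task 1. Computing by gradient descent on a quartic

**Lemma 5.2.** *One can compute in polynomial time a rational polynomial $E$ of degree at most four, a point $X^{(0)}$, a coordinate $\xi$, and moderate numbers $H,\beta$ with the following property. Let $0<\alpha\le1/(2H)$ and*
$$X^{(t+1)}=X^{(t)}-\alpha\big(\nabla E(X^{(t)})+e_t\big),$$
*where $\|e_t\|\le\beta$ whenever $\|X^{(t)}\|\le H$. If the answer is $0$, then $\xi^{(t)}\le-1/8$ for all $t$. If it is $1$, then $\xi^{(t)}\ge1/8$ for all large $t$.*

*Proof.* *Step 1: a curve of fixed points.* Add a scratch bit $M_0=0$, and perform each gate by three moves:

1. $M_0$ goes from $0$ to $M_c\oplus g$;
2. $M_c$ goes from $M_0\oplus g$ to $M_0$;
3. $M_0$ goes from $M_c$ to $0$.

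In each move, the old and new values of the moving bit are functions $f^-$ and $f^+$ of at most three other bits. Extend these functions multilinearly. Let $\varrho(u)=3u^2-2u^3$, which fixes $0$ and $1$ and has zero derivative there. Associate with the move two maps $\Phi^\pm(w)$. They set the moving coordinate to $f^\pm(\varrho(w))$ and apply $\varrho$ to every other coordinate.

List the maps $\Phi^-,\Phi^+$ of all the moves in order, as $\Phi_0,\dots,\Phi_{N-1}$. Extend the list periodically, and interpolate linearly to obtain $\Phi_s$ for real $s$. Interpolate the memory states in the same way to obtain $w^*(s)$, using reversibility for $s<0$. Then $w^*(NJ)$ encodes $\mathcal C^J(M)$, and
$$\Phi_s(w^*(s))=w^*(s),\qquad\partial_w\Phi_s(w^*(s))=0.$$
Indeed, during a move neither map depends on the moving coordinate, and the other coordinates are Boolean. Between moves, the state is Boolean and is fixed by both adjacent maps.

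Each coordinate of each $\Phi_k$ is one of finitely many polynomials in at most three variables. So there is an absolute constant $c\le1/8$ such that $\|\partial_w\Phi_s\|_\infty\le1/4$ on the cube $\|w-w^*(s)\|_\infty\le c$.

The interpolation coefficients are $N$ periodic hat functions. Replace them by trigonometric polynomials in $2\pi s/N$, with uniform error a sufficiently small constant times $1/N$. Fejér means of polynomial degree, with coefficients rounded to rationals, suffice. The resulting map $\tilde\Phi_s$ is a $\frac12$-contraction of the cube and moves its center by at most $c/4$. It has a fixed point $w(s)$ inside the cube. This point depends smoothly on $s$, and $\|(I-\partial_w\tilde\Phi_s)^{-1}\|_\infty\le2$ there.

*Step 2: quadratic equations.* Substitute $s=(4NJ/\pi)\arctan\tau$ for $\tau\in[-1,3]$. Then $\tau=1$ corresponds to $s=NJ$, and
$$e^{2\pi\mathrm is/N}=\Big(\frac{1-\tau^2+2\mathrm i\tau}{1+\tau^2}\Big)^{4J}.$$
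By repeated squaring, $\tilde\Phi$ has a real straight-line program of polynomial size. Its only division is by $1+\tau^2$.

Let $w_1$ be the coordinate holding the answer. Implicit differentiation gives a moderate Lipschitz bound $\Lambda\ge1$ for $w_1$ as a function of $\tau$. Let the program also compute
$$\xi=w_1-\tfrac12-2\Lambda^2(1-\tau)^2.$$
Since $\Lambda|u|-2\Lambda^2u^2\le1/8$, the following hold on the curve:
$$\begin{aligned}&\text{answer }0:&&\xi\le-1/4\ \text{ for all }\tau;\\&\text{answer }1:&&\xi\ge1/4\ \text{ when }|1-\tau|\le1/(16\Lambda).\end{aligned}\tag{5.1}$$

Let $W$ consist of $w$ and one variable for each operation of the program. The equations of the operations, together with $w=\tilde\Phi$, form a square quadratic system $G(\tau,W)=0$. It has a solution curve $W(\tau)$ whose norm has a moderate bound.

Along the curve, the Jacobian block of the added variables is triangular, with diagonal entries at least $1$. Its Schur complement is $I-\partial_w\tilde\Phi$. Hence $\|(\partial_WG)^{-1}\|\le B$ for a moderate $B$. Since $G$ is quadratic, there is a moderate $r\le1/8$ such that, on the tube
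$$\mathcal T=\{(\tau,W):|1-\tau|\le2,\ \|W-W(\tau)\|\le r\},$$
we have $\|(\partial_WG)^{-1}\|\le2B$ and $\|G\|\ge\|W-W(\tau)\|/(2B)$.

*Step 3: descent.* Put $X=(\tau,W)$, $\eta=r^2/(16B^2)$ and
$$E(X)=\tfrac12\|G(X)\|^2+\tfrac\eta2(1-\tau)^2.$$
Then $E\ge2\eta$ on the boundary of $\mathcal T$. On $\mathcal T$, the Jacobian of $(\sqrt\eta(1-\tau),G)$ is block triangular, and its inverse has a moderate bound. So $\|\nabla E\|^2\ge2\lambda E$ there, for a moderate $\lambda\le1$. Iterating the contraction at $\tau=0$ to finite precision gives a rational $X^{(0)}\in\mathcal T$ with $E(X^{(0)})\le\eta$.

Let $H\ge1$ bound $\|X\|$, $\|\nabla E\|$ and $\|\nabla^2E\|$ on the unit neighborhood of $\mathcal T$. Choose $\beta\le1$ with $\beta^2/(2\lambda)\le\eta/(1024\Lambda^2)$. For $X\in\mathcal T$, $\|e\|\le\beta$ and $0\le a\le\alpha$, Taylor's theorem gives
$$E\big(X-a(\nabla E+e)\big)\le E(X)-\tfrac a2\|\nabla E\|^2+\tfrac a2\beta^2\le(1-a\lambda)E(X)+\tfrac a2\beta^2.$$
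By induction, $E\le\eta$ along the whole segment of every step, so the run never leaves $\mathcal T$. Also $\limsup_t E(X^{(t)})\le\beta^2/(2\lambda)$, so eventually $|1-\tau|\le1/(16\Lambda)$. The lemma follows from (5.1) and $r\le1/8$. ∎

### 5.2. Task 2. Realizing the descent by a softmax layer

*Proof of Theorem 5.1.* We first allow arbitrary positive weights $p_i$ in (2.4), and remove them at the end.

*Step 1: matching moments.* For $0<\epsilon\le1$, put $P(x)=\epsilon^4(E(x/\epsilon)-E(0))$. Its coefficients are no larger in absolute value than those of $E$.

Let each coordinate of a random vector $Z$ equal $0$ with probability $1/2$, each of $\pm1$ with probability $1/6$, and each of $\pm2$ with probability $1/12$. These marginals have the standard Gaussian moments through order four. Take the coordinates $8$-wise independent, on a sample space of polynomial size. The usual construction by random polynomials [1], applied over fields of characteristic $2$ and $3$, provides one.

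The Gram matrix of the monomials of degree at most four in $Z$ is the same as under full independence. It is nonsingular, because each coordinate takes five values. By solving a rational linear system, we can therefore multiply the probabilities by a quartic polynomial so as to prescribe all moments through order four.

Prescribe the moments whose generating function agrees with $\exp(\|x\|^2/2-\nu P(x))$ through order four. For a small moderate $\nu$, independent of $\epsilon$, the multiplier lies in $[1/2,3/2]$. So we obtain positive weights, and their function $K$ agrees with $\|x\|^2/2-\nu P(x)$ through order four.

The fifth partial derivatives of $K$ are cumulants of variables in $[-2,2]$, so they are bounded everywhere by an absolute constant. Thus, for a moderate $C$,
$$\big\|\nabla K(\epsilon X)-\epsilon X+\nu\epsilon^3\nabla E(X)\big\|\le C\epsilon^4\|X\|^4.\tag{5.2}$$
Choose a moderate $\epsilon$ such that $\alpha=\nu\epsilon^2\le1/(2H)$ and $C\epsilon H^4\le\nu\beta/2$.

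*Step 2: amplifying the answer.* Let $V$ be independent of the reweighted $Z$, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Its exponentially tilted mean is
$$m(v)=-\frac12+\frac52\cdot\frac{e^{5v/2}}{4+e^{5v/2}}.$$
This function is increasing. It is convex up to $v=\frac25\ln4$ and concave afterwards. Also $m(0)=0$, $m'(0)=1$ and $m(1)>1$. Hence
$$m(v)\le0\ \text{ for }v\le0,\qquad m(v)\ge\min\{v,1\}\ \text{ for all }v.\tag{5.3}$$

Take a moderate $\kappa\le\min\{1,\nu\epsilon^3\beta/6\}$, and let $u_\xi$ be the unit vector of the coordinate $\xi$. Use the weighted point set given by the law of $(Z+\kappa Vu_\xi,\,V)$. By independence, the iteration on $(x,v)$ is
$$v'=m(v+\kappa x_\xi),\qquad x'=\nabla K(x)+\kappa v'u_\xi.\tag{5.4}$$
Start at $(\epsilon X^{(0)},0)$, and allow an arbitrary additional error of norm at most $\kappa\epsilon/16$ in each step.

When $\|x\|\le\epsilon H$, the remainder (5.2), the coupling term and the additional error total at most $\nu\epsilon^3\beta$. So $X=x/\epsilon$ satisfies the hypotheses of Lemma 5.2.

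If the answer is $0$, then $\kappa x_\xi\le-\kappa\epsilon/8$ always. By (5.3) and induction, $v^{(t)}\le\kappa\epsilon/16\le1/16$. If the answer is $1$, then for all large $t$,
$$v^{(t+1)}\ge\min\{v^{(t)}+\kappa\epsilon/8,\,1\}-\kappa\epsilon/16.$$
So $v^{(t)}$ eventually exceeds $1/2$ and stays above it.

*Step 3: removing the weights.* Denote the points and weights of Step 2 by $z_i$ and $p_i$. Multiplying the weights by factors in $[e^{-\delta},e^\delta]$ changes every softmax average by at most $(e^{2\delta}-1)\max_i\|z_i\|$. Choose a moderate $\delta$ that makes this at most $\kappa\epsilon/16$.

For mean shift, give each $z_i$ its own new coordinate, and replace it by two copies with values $\pm\zeta_i$ there. Choose rational $\zeta_i$ so that $\ln p_i+(\|z_i\|^2+\zeta_i^2)/2$ is within $\delta$ of a common large constant. Start the new coordinates at zero. By symmetry they remain zero, and the other coordinates follow (5.4) within the allowed error.

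For Hopfield retrieval, append instead a single coordinate $R+\ell_i/R$ to $z_i$, where $\ell_i$ is rational and $|\ell_i-\ln p_i|\le\delta/2$. Start this coordinate at $R$. It always stays within $\max_i|\ell_i|/R$ of $R$. Its contribution to the $i$th logit is therefore a term independent of $i$, plus $\ell_i$, plus an error of at most $\max_i\ell_i^2/R^2$. A large moderate $R$ makes this error at most $\delta/2$. ∎

## 6. A Numerical Example

The smallest two-level counter can be checked by hand. For $L=2$ and $q=1$, the six units are as follows.

| Unit | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(2,1)$ | $(2,2)$ | $(2,3)$ |
|---|---|---|---|---|---|---|
| $u$ | $(16,0)$ | $(16,0)$ | $(16,0)$ | $(64,256)$ | $(-128,256)$ | $(64,256)$ |
| $\theta$ | $-0.5$ | $127.5$ | $383.5$ | $3071.5$ | $26623.5$ | $101375.5$ |
| $c$ | $256$ | $768$ | $1280$ | $75776$ | $184320$ | $329728$ |

The run (3.1) visits
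$$(0,0),\ (16,0),\ (32,0),\ (48,0),\ (112,256),\ (-16,512),\ (0,768),\ (16,768),\ (32,768),\ (48,768).$$
These are the nine steps predicted by Theorem 3.2. Level $2$ waits until $y=(48,0)$, where the field of unit $(2,1)$ first exceeds its threshold. The visit to $(-16,512)$ resets level $1$. As an instance of (3.2), $112^2+256^2=256+768+1280+75776$. Theorem 3.1 turns this run into mean shift on $28$ points in $\mathbb R^4$.

## 7. Concluding Remarks

Flat-kernel mean shift can take exponentially many iterations, its clustering is PSPACE-complete, and its smoothed running time is polynomial. The limit of a query under Gaussian mean shift or modern Hopfield retrieval is PSPACE-hard to approximate.

Three questions remain. In fixed dimension, the exponent of $n$ is determined only between $d-2$ and $d$. The exponents in Theorem 4.1 have not been optimized. Finally, Theorem 5.1 starts from a query point, and we have not proved hardness for a Gaussian run that starts at a data point.
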